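# Conic Newton Algorithm: Parameter-Free Game Solving at Rate $T^{-3/2}$ with Nearly Linear Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

The known methods for zero-sum games whose iterations take nearly linear time and memory have worst-case duality gap of order $1/T$ at best after $T$ gradient evaluations. Recent algorithms reach $T^{-3/2}$ in matrix games, but they maintain a growing explicit model of the payoff matrix. We show that the faster rate is compatible with cheap iterations.

The Conic Newton Algorithm (CNA) is randomized, parameter-free and scale-free. In a matrix game with $d$ actions and bounded payoffs, it attains gap $\tilde O(T^{-3/2}+d^{-1/4}T^{-1})$ with $\tilde O(d)$ memory and $\tilde O(d)$ amortized operations per gradient evaluation. A game with $S\ge d$ nonzero payoffs is solved to accuracy $\epsilon$ in $\tilde O(S\epsilon^{-2/3}+S^{3/4}\epsilon^{-1})$ operations, against $\tilde O(S/\epsilon)$ for mirror prox. The results extend to all two-player zero-sum extensive-form games with perfect recall. We also prove that the exponent $3/2$ is optimal for randomized algorithms.

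## 1 Introduction

This paper concerns the bilinear saddle-point problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \langle x,Ay\rangle, \tag{1}$$
where $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are simplexes or, more generally, the sequence-form strategy sets of an extensive-form game (EFG) with perfect recall [28]. The *gap* of a pair $(x,y)$ is $\max_{y'}\langle x,Ay'\rangle-\min_{x'}\langle x',Ay\rangle$.

In large instances a solver sees $A$ through *gradient evaluations* $(x,y)\mapsto(Ay,A^\top x)$, and it can store only a small number of vectors. We ask how fast the gap can decrease under these restrictions.

We write $L=\max_{\mathcal X\times\mathcal Y}|\langle x,Ay\rangle|$ and $d\approx n+m$ for the dimension. We write $D$ for the logarithm of the number of pure strategy profiles, and $h$ for the largest number of successive decisions of one player. A matrix game has $D=\log(nm)$ and $h=1$. The notation $\tilde O$ hides polylogarithmic factors.

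**Regret matching and conic methods.** Regret matching$^+$ [26] needs no step size, and its iterations take linear time. Building on the reduction in [1], Grand-Clément and Kroer [12] obtained a step-size-free analogue for general decision sets by working on their conic hulls; see [13] for later developments. Their algorithm CBA$^+$ has a $1/\sqrt T$ guarantee, yet in their experiments it outperforms methods with a $1/T$ guarantee. They asked for accelerated versions.

The rate $1/T$ goes back to Nemirovski [21] and Nesterov [22]. It has since been proved for scale-invariant regret matching [29] and for alternating gradient descent-ascent [20]. In EFGs, optimistic multiplicative weights attains $O(LD/T)$ with linear-time iterations [10, 11]. None of these worst-case guarantees improves on $1/T$.

**Rates beyond $1/T$.** Karmarkar, O'Carroll and Sidford showed that matrix games can be solved with $\tilde O(\epsilon^{-8/9})$ matrix-vector products [16], and then with $\tilde O(\epsilon^{-2/3})$ [17]. The latter matches the lower bound of Kornowski and Shamir for deterministic algorithms [18].

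These bounds count products only. The algorithms learn an explicit low-rank model of the matrix, and a stored model of rank $T$ takes order $dT$ memory and order $dT$ operations to apply. At that price, the saving in products is lost whenever a product is cheap.

**Our contributions.** We give an algorithm whose gap after $T$ gradient evaluations is, with high probability,
$$\tilde O\left(L\sqrt h\left[\Big(\frac DT\Big)^{3/2}+\frac1{d^{1/4}}\cdot\frac DT\right]\right).$$
It uses $\tilde O(d)$ memory and $\tilde O(d)$ amortized operations per evaluation (Theorem 3.3). It is not given $L$, $T$ or a step size. The first term dominates for all $T\le D\sqrt d$. For longer runs, the second term can be removed by allowing $\tilde O(d+(T/D)^2)$ memory and work per evaluation.

To our knowledge, this is the first worst-case rate faster than $1/T$ with nearly linear iterations, for matrix games or for EFGs. It also gives a faster running time (Corollary 3.4).

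Since CNA is randomized, the lower bound of [18] does not apply to it. We prove that every randomized algorithm has worst-case gap $\Omega(L/(T^{3/2}\sqrt{\log T}))$ in matrix games, whatever its memory and running time (Theorem 4.1). In large matrix games, CNA is therefore optimal up to logarithmic factors in its number of evaluations, while spending little more on each than is needed to read it.

Other running times are known when the entries of $A$ can be sampled. Variance reduction takes $\tilde O(\mathrm{nnz}(A)+\sqrt{\mathrm{nnz}(A)\,d}/\epsilon)$ operations [5], which is better than our bound for dense matrices. Further gains are possible when all rows and columns have small Euclidean norm [6], or when the matrix is far from square [4]. Our improvement is for general games in which a product costs little more than $d$, such as sparse or structured games. Some restriction on the decision sets is necessary, because $1/T$ cannot be improved on high-dimensional Euclidean balls [23].

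## 2 Game setup and the conic potential

We count operations on real numbers. Arithmetic, comparisons, $\exp$, $\log$, square roots and drawing a random index each have unit cost.

**Treeplexes.** A treeplex is described by finitely many information sets $I$, each with finitely many actions $a$. Its coordinates, called sequences, are $\emptyset$ and the pairs $Ia$. Each $I$ has a parent sequence $\mathrm{par}(I)$, and this relation forms a tree rooted at $\emptyset$. The treeplex is
$$\mathcal Z=\Big\{p\in\mathbb R^d_+:\ p_\emptyset=1,\ \ \sum_a p_{Ia}=p_{\mathrm{par}(I)}\text{ for all }I\Big\}.$$
Its vertex set is $\Pi=\mathcal Z\cap\{0,1\}^d$. A vertex $\pi$ *reaches* $I$ if $\pi_{\mathrm{par}(I)}=1$. The depth $h$ is the largest number of information sets on a path from the root. A simplex is a treeplex with one information set.

Identifying the two roots makes $\mathcal X\times\mathcal Y$ a treeplex, and from now on $\mathcal Z$ denotes this product. We set $D=\log|\Pi|$ and assume $|\Pi|\ge2$. As in [12], we work on the cone $\mathcal C=\{\lambda p:\lambda\ge0,\ p\in\mathcal Z\}$.

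**Skew-symmetric form.** Let $P_x$ and $P_y$ extract the coordinates of the two players. For a scale $\ell>0$, define
$$J=(P_y^\top A^\top P_x-P_x^\top AP_y)/\ell .$$
Then $J^\top=-J$, and a product with $J$ costs one gradient evaluation. The gap of $p\in\mathcal Z$ equals $\ell\max_\pi\langle\pi,Jp\rangle$. If $\ell\ge2L$, then
$$|\langle\pi,J\pi'\rangle|\le1\qquad\text{for all }\pi,\pi'\in\Pi. \tag{2}$$

We view $f\in\mathbb R^d$ as the function $f(\pi)=\langle f,\pi\rangle$ on $\Pi$. Products and exponentials of functions are always taken pointwise on $\Pi$. For any function $f$ and nonnegative measures $w,w'$ on $\Pi$, put
$$\|f\|_\Pi=\max_\pi|f(\pi)|,\qquad \|f\|_w^2=\sum_\pi w(\pi)f(\pi)^2,\qquad H(w,w')^2=\sum_\pi\big(\sqrt{w(\pi)}-\sqrt{w'(\pi)}\big)^2 .$$
For a signed measure $\mu$, let $\overline\mu=\sum_\pi\mu(\pi)\pi$ and abbreviate $J\overline\mu$ to $J\mu$. By (2) and skew-symmetry,
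$$\|J\mu\|_\Pi\le\|\mu\|_1,\qquad \sum_\pi\mu(\pi)\,(J\mu)(\pi)=0. \tag{3}$$
The second identity plays the role of Blackwell's forcing condition.

**The potential.** A point $p\in\mathcal C$ is a weighted sum of strategy profiles, with total weight $p_\emptyset$ and cumulative regret vector $Jp$. For a target accuracy $\epsilon$, define
$$\Psi(p)=\log\sum_{\pi\in\Pi}e^{(Jp)(\pi)}-\epsilon\,p_\emptyset .$$
This is the exponential potential of [7, 14] minus a reward for accumulated weight. We have $\Psi(0)=D>0$. If $\Psi(p)\le0$, then $p\ne0$ and $p/p_\emptyset$ has gap at most $\epsilon\ell$. It therefore suffices to decrease $\Psi$ by $D$.

**Details on Gibbs measures.** A *Gibbs measure* has the form $w=e^\theta$ with $\theta\in\mathbb R^d$, and it is stored as $\theta$. The *Gibbs distribution of $p$* is the probability measure proportional to $e^{Jp}$. It is a Gibbs measure because $\pi_\emptyset=1$.

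Following [11], compute from the leaves upward
$$\Gamma_\sigma=e^{\theta_\sigma}\prod_{I:\,\mathrm{par}(I)=\sigma}\Gamma_I,\qquad \Gamma_I=\sum_a\Gamma_{Ia}.$$
The mass of $w$ is $\Gamma_\emptyset$. After normalization, $w$ is the law of the vertex that picks $a$ with probability $\Gamma_{Ia}/\Gamma_I$, independently at each reached $I$. Hence the mass and $\overline w$ take $O(d)$ operations to compute. A similar recursion maximizes a linear function over $\Pi$ in $O(d)$ operations.

## 3 Conic Newton Algorithm

CNA decreases $\Psi$ by three kinds of steps.

- A *best-response step* adds a pure profile that does well against the current Gibbs distribution.
- An *averaging step* moves halfway back to an earlier point.
- A *Newton step* approximates an implicit multiplicative-weights update [21, 24], with a step size as large as order $\epsilon^{-1/3}$.

The earlier points are organized by a binary counter. For an integer $t\ge1$, let $t'$ be $t$ with its lowest nonzero binary digit cleared. The positive integers among $t,t',t'',\dots$ are the *ancestors* of $t$. Only data attached to ancestors is kept in memory.

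We first describe the algorithm for given $\epsilon$, given scale $\ell$, and a maximal step size $\bar\eta$ such that
$$0<\epsilon\le1,\qquad 0<\bar\eta\le\tfrac1{20}(h\epsilon)^{-1/3}. \tag{4}$$
Set $\delta=\sqrt{\epsilon\bar\eta}$, $\gamma=\delta^2/8$, $N=\lceil D/\gamma\rceil$ and $K=\lfloor\log_2N\rfloor+1$.

> **Algorithm 1: CNA with a given scale**
>
> Start from $p=0$ and $t=1$. While $\Psi(p)>0$, let $z$ be the Gibbs distribution of $p$, let $\pi$ maximize $Jz$ over $\Pi$, and perform the first step that applies:
>
> 1. If $(Jz)(\pi)\ge\delta$, set $p\leftarrow p+\delta\pi$.
> 2. If $t'>0$ and $\Psi\big(\frac{p+p_{t'}}2\big)\le\Psi(p)-\gamma$, set $p\leftarrow\frac{p+p_{t'}}2$.
> 3. Otherwise, record $p_t=p$ and $z_t=z$, and call UPDATEMODEL$(t)$. Then set $p\leftarrow p+{}$NEWTONSTEP$(z)$ and $t\leftarrow t+1$.
>
> Return $p/p_\emptyset$.

The function NEWTONSTEP tracks a solution of $g=\eta J(ze^g)$ while doubling $\eta$.

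> **NEWTONSTEP$(z)$**
>
> Set $g=0$. Let $\eta$ be the largest of $\bar\eta,\bar\eta/2,\bar\eta/4,\dots$ that is at most $\delta/8$. While $\eta<\bar\eta$ and $\|e^g-1\|_z\le\delta$:
>
> 1. Put $w=ze^{2g}$ and $b=2\eta Jw-2g$.
> 2. Find $u\in\mathbb R^d$ such that
> $$\|u-2\eta J(wu)-b\|_\Pi\le\delta/16. \tag{5}$$
> 3. Set $g\leftarrow2g+u$ and $\eta\leftarrow2\eta$.
>
> Return $\eta\,\overline{ze^g}\in\mathcal C$.

The loop condition needs only the masses of the Gibbs measures $ze^g$ and $ze^{2g}$. The function UPDATEMODEL prepares a preconditioner for the linear systems (5), and is described in Section 3.1.

Our first theorem, proved in Appendix B, does not depend on how these systems are solved. Let $z_0$ be the zero measure.

**Theorem 3.1.** *Assume (2) and (4). Every pass of Algorithm 1 decreases $\Psi$ by at least $\gamma$. The algorithm stops within $N$ passes and returns a point with gap at most $\epsilon\ell$. Moreover,*
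$$\sum_t H(z_t,z_{t'})^2\le(K+2)(D+1).$$

The averaging step is there to give the last inequality. Learning dynamics in games tend to rotate, so they can travel far while the potential barely changes. When this happens, the midpoint has a much smaller potential, and step 2 moves there. When step 2 does not apply, the squared distance travelled is bounded in terms of the decrease in potential. This bound pays for all updates of the preconditioner.

**Theorem 3.2.** *Assume (2) and (4), and let $\beta\in(0,1)$. With the implementation of Section 3.1, with probability at least $1-\beta$, Algorithm 1 returns a point with gap at most $\epsilon\ell$ using*

- *$\tilde O(N)$ gradient evaluations, where $N=\lceil 8D/(\epsilon\bar\eta)\rceil$;*
- *$\tilde O(N(d+h^2\bar\eta^4))$ other operations;*
- *$\tilde O(d+h^2\bar\eta^4)$ memory.*

*The hidden factors are polynomial in $\log(dN/(\epsilon\beta))$.*

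We now remove the inputs. Let $S\ge d$ be the work allowed per evaluation, with default value $S=d$. Let $G_0$ be the gap of the uniform behavioral profile, and stop if $G_0=0$. In stage $j=1,2,\dots$, run Algorithm 1 once for each $\ell\in\{G_0,2G_0,\dots,2^jG_0\}$, with
$$\epsilon_j=2^{-j},\qquad \beta_j=\epsilon_j/d,\qquad \bar\eta_j=\min\big\{\tfrac1{20}(h\epsilon_j)^{-1/3},\ S^{1/4}h^{-1/2}\big\}.$$
Abandon any run that exceeds the bounds of Theorem 3.2. At all times, hold the profile with the smallest gap among the uniform profile and the outputs so far. We call this procedure CNA. The following is our main result.

**Theorem 3.3.** *Consider any instance of (1) and any $\epsilon\in(0,1)$. With probability at least $1-\epsilon/d$, CNA holds a profile with gap at most $\epsilon L$ after*
$$T_\epsilon=\tilde O\left(D\left(\frac{h^{1/3}}{\epsilon^{2/3}}+\frac{h^{1/2}}{S^{1/4}\,\epsilon}\right)\right)$$
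*gradient evaluations. Up to that point it uses $\tilde O(ST_\epsilon)$ other operations and $\tilde O(S)$ memory. The hidden factors are polynomial in $\log(S/\epsilon)$. CNA does not use $L$ or $\epsilon$, and its outputs are unchanged when $A$ is multiplied by a positive constant.*

Theorems 3.2 and 3.3 are proved in Appendix D. For an explicit matrix, a gradient evaluation takes $O(\mathrm{nnz}(A)+d)$ operations, which gives the following.

**Corollary 3.4.** *Let $S=\mathrm{nnz}(A)+d$. With probability at least $1-\epsilon/d$, a profile with gap at most $\epsilon L$ is found in*
$$\tilde O\big(D\,(h^{1/3}S\,\epsilon^{-2/3}+h^{1/2}S^{3/4}\epsilon^{-1})\big)$$
*operations. For matrix games, this is $\tilde O(S\epsilon^{-2/3})$ whenever $\epsilon\ge S^{-3/4}$.*

Interior-point methods solve matrix games in $\tilde O(d^{5/2})$ operations [8]. Using them when $\epsilon<S^{-7/4}$, and Corollary 3.4 otherwise, gives $\tilde O(S\epsilon^{-6/7})$ operations for every $\epsilon\in(0,1)$.

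### 3.1 Efficient implementation of CNA

It remains to solve each system (5) with polylogarithmically many gradient evaluations. The proofs for this section are in Appendix C. Put $\kappa=7\sqrt h$.

**Local coordinates.** On a single simplex, the natural rescaling at $w$ is $\mathrm{diag}(\sqrt w)$. The next lemma gives its counterpart on a treeplex.

**Lemma 3.5.** *Each Gibbs measure $w$ has a matrix $R_w\in\mathbb R^{d\times d}$ with the following properties.*

1. *$R_w$ and $R_w^\top$ can be applied in $O(d)$ operations.*
2. *$\|R_wf\|_2=\|f\|_w$ for all $f\in\mathbb R^d$. Equivalently, $R_w^\top R_w=\sum_\pi w(\pi)\pi\pi^\top$.*
3. *$\|(R_w-R_{w'})f\|_2\le\kappa H(w,w')$ for all Gibbs measures $w,w'$ and all $f\in\mathbb R^d$ with $\|f\|_\Pi\le1$.*

Let $B_w=R_wJR_w^\top$. Write $R_t=R_{z_t}$ and $R_0=0$, and define
$$F_t=\tfrac12(R_t-R_{t'})J(R_t+R_{t'})^\top .$$
We show in Appendix C that
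$$B_{z_t}=\sum_{s\text{ ancestor of }t}(F_s-F_s^\top),\qquad \|F_t\|_F\le\kappa H(z_t,z_{t'}). \tag{6}$$

**Implicit low-rank models.** A matrix with small Frobenius norm is close to one of low rank. We need such an approximation without storing its factors. Below, $\|\cdot\|$ is the spectral norm.

**Lemma 3.6.** *Let $F\in\mathbb R^{d\times d}$ be given through products with $F$ and $F^\top$, together with a bound $\varphi\ge\|F\|_F$. Let $\tau>0$ and $\beta'\in(0,1)$. There is a random $W\in\mathbb R^{d\times k}$ with $k=O\big((1+\varphi^2/\tau^2)\log^2(2d/\beta')\big)$ and the following properties.*

1. *$\|F-FWW^\top\|\le2\tau$ with probability at least $1-\beta'$.*
2. *A description of $W$ is built with $O(k)$ products, $O(k(d\log d+k^2))$ operations and $O(d+k^2)$ memory.*
3. *$W$ or $W^\top$ is applied with one product and $O(d\log d+k^2)$ operations.*

UPDATEMODEL$(t)$ discards the data of indices that are not ancestors of $t$. It then applies Lemma 3.6 to $F_t$ with fresh randomness and with
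$$\varphi=\kappa H(z_t,z_{t'}),\qquad \tau=\frac1{16K\bar\eta},\qquad \beta'=\frac\beta N.$$
The value $H(z_t,z_{t'})$ is obtained from the mass of $\sqrt{z_tz_{t'}}$. Let $W_t$ be the result and $k_t$ its number of columns. The current model is the skew-symmetric matrix
$$M=\sum_{s\text{ ancestor of }t}\big(F_sW_sW_s^\top-W_sW_s^\top F_s^\top\big).$$

**Solving the linear systems.** Let $r$ be an upper bound on the sum of $k_s$ over the ancestors of any recorded index.

**Proposition 3.7.** *UPDATEMODEL$(t)$ can be implemented with $\tilde O(k_t)$ gradient evaluations and $\tilde O(k_t(d+r^2))$ operations so that the following holds. If Lemma 3.6(1) holds for every ancestor of $t$, then each system (5) in NEWTONSTEP$(z_t)$ is solved with $\tilde O(1)$ evaluations and $\tilde O(d+r^2)$ operations. The memory used is $\tilde O(d+r^2)$.*

## 4 A lower bound for randomized algorithms

In this section an algorithm may evaluate $(Ay,A^\top x)$ at arbitrary real vectors, and may use unlimited memory and computation.

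**Theorem 4.1.** *There is a constant $c>0$ such that the following holds for all $T\ge1$ and $n,m\ge600T$. For every randomized algorithm that makes at most $T$ gradient evaluations, there is a matrix game $A\in[-1,1]^{n\times m}$ on which, with probability at least $3/4$, its output has gap at least*
$$\frac{c}{T^{3/2}\sqrt{\log(2T)}}.$$

The proof is in Appendix E. A good strategy in the hard game yields an approximate null vector of a Gaussian matrix with one more column than rows. We show that an algorithm making few products would behave almost identically on a square Gaussian matrix, where such a vector is unlikely to exist.

Take $n=m$ with $n\ge\max\{600T,T^2\}$ and $n$ polynomial in $T$. Theorems 3.3 and 4.1 then show that the optimal worst-case gap is $\tilde\Theta(LT^{-3/2})$, and that nearly linear iterations attain it.

## 5 Conclusion

In zero-sum games, the time and memory budget of regret matching suffices, up to logarithmic factors, for a worst-case rate faster than $1/T$. In large matrix games it suffices for the optimal rate.

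Our results are theoretical. We have not run experiments, optimized the logarithmic factors, or analyzed rounding errors. CNA finds the scale by a search, so it is parameter-free in the weaker of the two senses distinguished in [12]. It is also a centralized solver, with no regret guarantee against an arbitrary opponent. It remains open whether randomization is needed, and whether the term $d^{-1/4}D/T$ or the dependence on $h$ can be removed.

## Appendix A. Comparison to Karmarkar, O'Carroll and Sidford

The closest work is [16, 17]. Three ideas used here come from those papers:

- long entropic proximal steps lead to subproblems with a stable local geometry;
- the locally rescaled payoff matrix has bounded Frobenius norm;
- its changes can be modeled along a dyadic decomposition.

The exponent $2/3$ for the number of proximal steps already appears in the Newton proximal extragradient method [19].

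Our algorithm differs in four ways. First, the model is never stored: its factors are recomputed through the gradient oracle when needed. Second, the model serves only to precondition linear systems, so it is applied $\tilde O(1)$ times per step. This is what makes the implicit representation affordable. Third, movement is controlled by a midpoint test on one convex potential, where [17] uses a proximal method with several centers. Fourth, Lemma 3.5 carries the method to EFGs.

Lemma 3.6 is a form of the randomized range finder [2, 15]. Implicitly represented sketched preconditioners are used for linear systems in [9].

## Appendix B. Proof of Theorem 3.1

By (4), $(\bar\eta\delta)^2=\epsilon\bar\eta^3\le1/(8000h)$. Also $\delta^3=\epsilon\bar\eta\delta$. Hence
$$\bar\eta\delta\le\frac1{12\kappa}\le\frac1{84},\qquad \delta\le\frac14. \tag{7}$$

Let $z$ be the Gibbs distribution of $p\in\mathcal C$, and suppose $Jz\le\delta$ on $\Pi$. For $0<\eta\le\bar\eta$ and $g\in\mathbb R^d$, put
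$$\xi=\eta J(ze^g)-g,\qquad \chi=\|e^g-1\|_z .$$
Call $(\eta,g)$ *admissible* if $\|\xi\|_\Pi\le\delta/8$ and $\chi\le11\delta$.

**Lemma B.1.** *Let $(\eta,g)$ be admissible.*

1. *We have $e^g\le2$ on $\Pi$.*
2. *Suppose $\chi\le\delta$ and $2\eta\le\bar\eta$, and define $w,b$ as in NEWTONSTEP. Then $\|w\|_1\le4$, $H(w,z)\le\delta$ and $\|b\|_\Pi\le(2\bar\eta+1)\delta$. If $u$ satisfies (5), then $(2\eta,2g+u)$ is admissible.*
3. *We have $\Psi(p+\eta\,\overline{ze^g})-\Psi(p)\le-\chi^2/4+\delta^2/32-\epsilon\eta\max\{1-\chi,0\}$.*

*Proof.* **1.** Write $g=\eta Jz+\eta J(z(e^g-1))-\xi$. By (3) and the Cauchy–Schwarz inequality, $g\le12\bar\eta\delta+\delta/8<\log2$.

**2.** Statement 1 gives $\|w\|_1\le4$. By definition, $H(w,z)=\chi\le\delta$.

Define an operator on functions on $\Pi$ by $\mathcal Kf=2\eta J(wf)$. It is skew-adjoint for the inner product of $\|\cdot\|_w$. So $(I-\mathcal K)^{-1}$ and $(I-\mathcal K)^{-1}\mathcal K$ both have norm at most one. By (3),
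$$\|\mathcal Kf\|_\Pi\le\bar\eta\|wf\|_1\le2\bar\eta\|f\|_w .$$

Let $v=1-e^{-g}$. Then $wv=w-ze^g$ and $\|v\|_w=\chi\le\delta$. It follows that $b=\mathcal Kv+2\xi$, which gives the bound on $b$.

Let $\zeta=u-\mathcal Ku-b$, so that $\|\zeta\|_\Pi\le\delta/16$. Then
$$(I-\mathcal K)u=\mathcal Kv+2\xi+\zeta,\qquad \|2\xi+\zeta\|_\Pi\le\tfrac5{16}\delta .$$
Therefore $\|u\|_w\le\delta+\frac58\delta\le2\delta$. Writing $u=\mathcal K(u+v)+2\xi+\zeta$, we also get $\|u\|_\Pi\le6\bar\eta\delta+\frac5{16}\delta\le1$.

Since $ze^{2g+u}=we^u$, the new value of $\xi$ is
$$2\eta J(we^u)-2g-u=2\eta J\big(w(e^u-1-u)\big)-\zeta .$$
For $|u|\le1$ we have $0\le e^u-1-u\le u^2$. By (3) and (7), the new $\xi$ therefore has norm at most $4\bar\eta\delta^2+\delta/16\le\delta/8$.

Using $e^g\le2$ and $|e^u-1|\le2|u|$, the new value of $\chi$ is at most
$$\|e^{2g}-1\|_z+\|e^{2g}(e^u-1)\|_z\le3\delta+4\|u\|_w\le11\delta .$$

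**3.** The change in $\Psi$ equals $\log\mathbb E_z[e^{g+\xi}]-\epsilon\eta\,\math{E}_z[e^g]$, and $\mathbb E_z[e^g]\ge\max\{1-\chi,0\}$. Applying (3) to $\mu=ze^g$ gives $\mathbb E_z[e^g(g+\xi)]=0$. With $\log a\le a-1$ and $e^\xi\le1+\xi+\xi^2$, we obtain
$$\log\mathbb E_z[e^{g+\xi}]\le-\mathbb E_z[ge^g-e^g+1]+\mathbb E_z[e^g\xi^2].$$
The function $a\log a-a+1$ has second derivative at least $1/2$ on $(0,2]$, so there it is at least $(a-1)^2/4$. The right-hand side is thus at most $-\chi^2/4+\delta^2/32$. ∎

*Proof of Theorem 3.1.* In step 1, skew-symmetry gives $\mathbb E_z[J\pi]=-(Jz)(\pi)\le-\delta$. The function $J\pi$ takes values in $[-1,1]$. By Hoeffding's lemma, the change in $\Psi$ is at most
$$\log\mathbb E_z[e^{\delta J\pi}]\le-\delta^2+\delta^2/2\le-\gamma .$$
Step 2 decreases $\Psi$ by at least $\gamma$ by definition.

In step 3 we have $Jz<\delta$ on $\Pi$. The initial pair of NEWTONSTEP is admissible, because $\chi=0$ and $\|\eta Jz\|_\Pi\le\eta\le\delta/8$. By Lemma B.1(2), all later pairs are admissible. At termination there are two cases, both handled by Lemma B.1(3).

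- If $\chi>\delta$, the change in $\Psi$ is at most $-\delta^2/4+\delta^2/32\le-\gamma$.
- If $\chi\le\delta$, then $\eta=\bar\eta$. Since $\epsilon\bar\eta=\delta^2$, the change is at most $\delta^2/32-\frac34\delta^2\le-\gamma$.

All steps stay in $\mathcal C$, and $\Psi(0)=D$. This proves the bounds on the number of passes and on the gap.

Now let $t$ be a recorded index with $t'>0$. From the definition of $\Psi$,
$$\Psi\Big(\frac{p_t+p_{t'}}2\Big)=\frac{\Psi(p_t)+\Psi(p_{t'})}2+\log\sum_\pi\sqrt{z_t(\pi)z_{t'}(\pi)} .$$
The last sum equals $1-H(z_t,z_{t'})^2/2$. Step 2 did not apply at $p_t$, so the left-hand side exceeds $\Psi(p_t)-\gamma$. Hence
$$H(z_t,z_{t'})^2\le\Psi(p_{t'})-\Psi(p_t)+2\gamma .$$

Group the indices by the position of their lowest nonzero binary digit. There are at most $K$ groups, and within a group the intervals $(t',t]$ are disjoint. The values $\Psi(p_t)$ decrease with $t$ and lie in $(0,D]$. So the potential differences sum to at most $KD$.

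At most $K$ indices have $t'=0$, and each contributes $H^2=1$. The total is at most $KD+2\gamma N+K\le(K+2)(D+1)$. ∎

## Appendix C. Proofs for Section 3.1

### C.1 Local coordinates

*Proof of Lemma 3.5.* For $f\in\mathbb R^d$, let $f_I(\pi)$ be the sum of $f_\sigma\pi_\sigma$ over the sequences $\sigma$ at or below $I$. For any strictly positive measure $w$ on $\Pi$, take expectations under its normalization and define
$$Q_\emptyset=\mathbb E[f],\qquad Q_{Ia}=\mathbb E[f_I\mid\pi_{Ia}=1],\qquad V_I=\mathbb E[f_I\mid\pi\text{ reaches }I].$$
Then set
$$(R_wf)_\emptyset=\sqrt{\overline w_\emptyset}\;Q_\emptyset,\qquad (R_wf)_{Ia}=\sqrt{\overline w_{Ia}}\;(Q_{Ia}-V_I).$$

**1.** For a Gibbs measure, these quantities satisfy
$$Q_\sigma=f_\sigma+\sum_{I:\,\mathrm{par}(I)=\sigma}V_I,\qquad V_I=\sum_a\frac{\Gamma_{Ia}}{\Gamma_I}Q_{Ia}.$$
So $R_w$ is computed by a linear circuit of size $O(d)$. Reversing the circuit computes $R_w^\top$.

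**2.** Multiply the first recursion by $\pi_\sigma$ and sum over $\sigma$. This gives
$$f(\pi)=Q_\emptyset+\sum_I\sum_a\pi_{Ia}(Q_{Ia}-V_I).$$
Reveal the choices at the information sets in an order in which parents come first. The terms indexed by $I$ are then martingale differences, and hence orthogonal. Taking second moments gives $\|f\|_w^2=\|R_wf\|_2^2$.

**3.** Fix $I$. Let $\rho_I$ be the maximum minus the minimum of $f_I$ over the vertices that reach $I$. Let $s$ be the vector $\sqrt w$ restricted to those vertices, and let $s_a$ be its restriction to the vertices with $\pi_{Ia}=1$. Then
$$(R_wf)_{Ia}=\|s_a\|_2\,\big(q(s_a)-q(s)\big),\qquad\text{where}\quad q(s)=\frac{\sum_\pi s(\pi)^2f_I(\pi)}{\|s\|_2^2}.$$

We have $\nabla q(s)=2(f_I-q(s))s/\|s\|_2^2$. A random variable with range $\rho_I$ has standard deviation at most $\rho_I/2$, so $\|\nabla q(s)\|_2\le\rho_I/\|s\|_2$. The same holds for $s_a$. Also $|q(s_a)-q(s)|\le\rho_I$.

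The derivative of $(R_wf)_{Ia}$ in a direction $\dot s$ therefore has absolute value at most
$$2\rho_I\|\dot s_a\|_2+\rho_I\frac{\|s_a\|_2}{\|s\|_2}\|\dot s\|_2 .$$
The Euclidean norm of these bounds over $a$ is at most $3\rho_I\|\dot s\|_2$. Integrating along the segment from $\sqrt w$ to $\sqrt{w'}$ gives
$$\sum_a\big((R_w-R_{w'})f\big)_{Ia}^2\le9\rho_I^2\sum_{\pi\text{ reaches }I}\big(\sqrt{w(\pi)}-\sqrt{w'(\pi)}\big)^2 .$$
Since $|f|\le1$, the same computation bounds the squared difference at the root by $9H(w,w')^2$.

Fix a vertex $\pi$ and consider the information sets of one depth that it reaches. The choices in their subtrees can be changed independently of each other. So their values $\rho_I$ sum to at most the range of $f$, which is at most $2$. Hence the sum of $\rho_I^2$ over all $I$ reached by $\pi$ is at most $4h$. Summing over $I$ gives
$$\|(R_w-R_{w'})f\|_2^2\le(9+36h)H(w,w')^2\le\kappa^2H(w,w')^2 .\qquad∎$$

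*Proof of (6).* Let $w,w',w''$ be Gibbs measures. By Lemma 3.5 and $\|J\pi\|_\Pi\le1$,
$$\|(R_w-R_{w'})JR_{w''}^\top\|_F^2=\sum_\pi w''(\pi)\,\|(R_w-R_{w'})J\pi\|_2^2\le\|w''\|_1\,\kappa^2H(w,w')^2. \tag{8}$$
This also holds when $w'$ or $w''$ is zero, by Lemma 3.5(2). The triangle inequality now gives the bound on $\|F_t\|_F$.

Since $J^\top=-J$, we have $F_t-F_t^\top=R_tJR_t^\top-R_{t'}JR_{t'}^\top$. These differences telescope over the ancestors. ∎

### C.2 Implicit low-rank models

We use two inequalities from [27].

- For vectors $v_j\in\mathbb R^d$ with $\sum_j\|v_j\|_2^2\le\sigma^2$ and independent uniform signs, $\Pr[\|\sum_j\pm v_j\|_2>a]\le(d+1)e^{-a^2/(2\sigma^2)}$.
- For independent positive semidefinite $d\times d$ matrices $X_j$ with $\sum_j\mathbb EX_j=I$ and $\|X_j\|\le\varrho$, we have $\Pr[\lambda_{\min}(\sum_jX_j)\le1/2]\le de^{-1/(8\varrho)}$.

*Proof of Lemma 3.6.* Pad with zeros so that $d$ is a power of two. Set
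$$\lambda=\log(3d^2/\beta'),\qquad k=\big\lceil8\lambda(1+2\lambda\varphi^2/\tau^2)\big\rceil .$$
Let $O$ be the orthogonal Walsh–Hadamard matrix times a diagonal matrix of random signs. By the first inequality, all rows of $OF$ have squared norm at most $2\lambda\varphi^2/d$, except with probability $d(d+1)e^{-\lambda}$. Condition on such an $O$.

Let $\hat F$ consist of $k$ independent uniformly chosen rows of $OF$, multiplied by $\sqrt{d/k}$. Call its rows $\hat f_j$. Put $E=F^\top F+\tau^2I$ and
$$X_j=E^{-1/2}\big(\hat f_j\hat f_j^\top+\tau^2I/k\big)E^{-1/2}.$$
These matrices satisfy the hypotheses of the second inequality with $\varrho=1/(8\lambda)$. So, with overall probability at least $1-\beta'$,
$$F^\top F\preceq2(\hat F^\top\hat F+\tau^2I).$$

Let $\Lambda\Lambda^\top$ be the Cholesky factorization of $\hat F\hat F^\top+\tau^2I$, and put $W=\hat F^\top\Lambda^{-\top}$. Then $I-WW^\top=\tau^2(\hat F^\top\hat F+\tau^2I)^{-1}$. Consequently,
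$$(I-WW^\top)F^\top F(I-WW^\top)\preceq2\tau^4(\hat F^\top\hat F+\tau^2I)^{-1}\preceq2\tau^2I,$$
which proves statement 1.

We store only the signs, the $k$ row indices and $\Lambda$. Applying $\hat F$ or $\hat F^\top$ takes one product and one fast Hadamard transform. The matrix $\hat F\hat F^\top$ is computed one column at a time. Statements 2 and 3 follow. ∎

### C.3 The linear systems

*Proof of Proposition 3.7.*

**Inverting the model.** Define a matrix $U$ as follows. For each ancestor $s$ in increasing order, and each column $v$ of $W_s$, append the two columns $F_sv$ and $v$. Then $M=U\Omega U^\top$, where $\Omega$ is block diagonal with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

The matrix $U$ has at most $2r$ columns and is not stored. There are at most $K$ ancestors, so applying $U$ or $U^\top$ takes $O(K)$ gradient evaluations and $\tilde O(d+r^2)$ operations. By the Woodbury identity,
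$$(I-\eta M)^{-1}=I+UC_\eta^{-1}U^\top,\qquad C_\eta=(\eta\Omega)^{-1}-U^\top U .$$

We have $\det C_\eta=\det(I-\eta M)/\det(\eta\Omega)$, which is nonzero because $M$ is skew-symmetric. The same argument applies to every initial group of column pairs. So every leading principal submatrix of $C_\eta$ of even order is invertible, and $C_\eta$ has a block LU factorization with $2\times2$ blocks. We keep this factorization for each of the logarithmically many values of $\eta$ in NEWTONSTEP.

The ancestors of $t$ other than $t$ form an initial segment of the ancestors of $t-1$. Hence UPDATEMODEL$(t)$ deletes some final columns of $U$ and appends $k_t$ pairs. Deleting columns only truncates the factorizations.

For each new column, we compute it, multiply it by $U^\top$, and discard it. This gives the new entries of $U^\top U$. Extending a factorization by one pair takes $O(r^2)$ operations. This proves the bounds on the update and on memory. It also shows that $(I-\eta M)^{-1}$ is applied with $O(K)$ evaluations and $\tilde O(d+r^2)$ operations.

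**Quality of the model.** By (6) and Lemma 3.6(1),
$$\|B_{z_t}-M\|\le4K\tau=\frac1{4\bar\eta}.$$
Let $w$ be a measure arising in NEWTONSTEP$(z_t)$. Write
$$B_w-B_{z_t}=(R_w-R_t)JR_w^\top+R_tJ(R_w-R_t)^\top .$$
By Lemma B.1(2), (8) and (7), this matrix has norm at most $3\kappa\delta\le1/(4\bar\eta)$. Since $2\eta\le\bar\eta$, we conclude that $2\eta\|B_w-M\|\le1/2$.

**The solver.** For $y\in\mathbb R^d$, let $\mathrm{res}(y)=R_wb-(I-2\eta B_w)y$. Starting from $y=0$, iterate
$$y\leftarrow y+(I-2\eta M)^{-1}\mathrm{res}(y).$$
Each iteration multiplies the residual by $2\eta(B_w-M)(I-2\eta M)^{-1}$. This matrix has norm at most $1/2$, because $\|(I-2\eta M)^{-1}\|\le1$. The initial residual has norm $\|b\|_w\le2(2\bar\eta+1)\delta$.

Return $u=b+2\eta JR_w^\top y$. Since $J(wu)=JR_w^\top R_wu$, we have
$$u-2\eta J(wu)-b=-2\eta JR_w^\top\mathrm{res}(y).$$
Every vertex satisfies $\|R_wJ\pi\|_2=\|J\pi\|_w\le2$. So the $\Pi$-norm of this vector is at most $2\bar\eta\|\mathrm{res}(y)\|_2$. Hence (5) holds after $O(\log(2+\bar\eta))$ iterations. ∎

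## Appendix D. Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* The matrix $F_t$ is determined before the randomness of $W_t$ is drawn. By (6) and a union bound, the first $N$ applications of Lemma 3.6 all succeed with probability at least $1-\beta$. On this event, Proposition 3.7 solves every system, and Theorem 3.1 applies.

We have $k_t=\tilde O(1+h\bar\eta^2H(z_t,z_{t'})^2)$. Since $H^2\le2$ and there are at most $K$ ancestors, we may take $r=\tilde O(1+h\bar\eta^2)$. By Theorem 3.1,
$$\sum_tk_t=\tilde O(N+h\bar\eta^2D)=\tilde O(N),$$
where the last step uses $h\bar\eta^2\le\delta^{-2}$ from (7).

Apart from updates of the model, each pass solves logarithmically many systems and performs $\tilde O(1)$ further evaluations and tree recursions. Summing the costs in Proposition 3.7 gives the result. ∎

*Proof of Theorem 3.3.* Let $j$ be the first stage with $\epsilon_j\le\epsilon/4$. Note that $G_0\le2L$. There are two cases.

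- If $2^jG_0<2L$, the uniform profile already has gap less than $2L\epsilon_j\le\epsilon L$.
- Otherwise, one of the scales tried in stage $j$ lies in $[2L,4L]$, and (2) holds for it. By Theorem 3.2, with probability at least $1-\epsilon_j/d$, this run is not abandoned and returns a profile with gap at most $4L\epsilon_j\le\epsilon L$.

Computing the gap of a candidate takes one evaluation and $O(d)$ operations. There are $O(j^2)$ runs up to the end of stage $j$, and each obeys the bounds of Theorem 3.2 by construction. For $i\le j$ we have $h^2\bar\eta_i^4\le S$ and
$$\frac D{\epsilon_i\bar\eta_i}=O\big(D(h^{1/3}\epsilon^{-2/3}+h^{1/2}S^{-1/4}\epsilon^{-1})\big).$$
This gives the stated costs.

Finally, multiplying $A$ by a positive constant multiplies $G_0$ and all gaps by that constant. It leaves every matrix $J$ and every comparison unchanged. ∎

## Appendix E. Proof of Theorem 4.1

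In this appendix, $k=2T+1$ and $N=100k$. Let $G$ be an $(N-1)\times N$ matrix with independent standard Gaussian entries.

We use the standard conditioning property of Gaussian matrices, as in [3, 25]. Suppose an algorithm has adaptively obtained $G^\top u$ for $u$ in a subspace $\mathcal U$, and $Gv$ for $v$ in a subspace $\mathcal V$. Conditionally on its history, the block of $G$ from $\mathcal V^\perp$ to $\mathcal U^\perp$ is standard Gaussian, and the other blocks are determined. This follows by induction from rotational invariance, since each new query reveals one row or column of the remaining block in a suitable basis.

**Lemma E.1.** *An algorithm making at most $k-1$ products with $G$ or $G^\top$ outputs a vector $x$ with $\|Gx\|_2<|x_1|/10$ with probability at most $0.16$.*

*Proof.* Fix the random seed of the algorithm, and add $Gx$ as a final query. Success is then determined by the transcript. By linearity, we may assume that each query is a unit vector orthogonal to the earlier queries on its side, and we omit queries whose answers are already known.

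We simulate the algorithm using a square $N\times N$ standard Gaussian matrix $G'$. Let $E\subset\mathbb R^{N-1}$ be the span of all queries and answers so far that lie in $\mathbb R^{N-1}$. Its dimension is at most $k$. The simulator maintains a linear isometry $\phi:E\to\mathbb R^N$.

- On a left query $u$, it extends $\phi$ isometrically to the span of $E$ and $u$, and answers $G'^\top\phi(u)$.
- On a right query $v$, it writes $G'v=\phi(a)+\rho f'$, where $a\in E$, $\rho\ge0$, and $f'$ is a unit vector orthogonal to $\phi(E)$. It draws a uniform unit vector $f\in E^\perp$, answers $a+\rho f$, and sets $\phi(f)=f'$.

We compare the conditional law of the next answer in the real and simulated experiments. Because $\phi$ preserves inner products, the determined components are the same functions of the transcript in both.

For a left query, the remaining component is standard Gaussian on $\mathcal V^\perp$ in both experiments. For a right query, the component in $E\cap\mathcal U^\perp$ is standard Gaussian in both. The component in $E^\perp$ is independent of it and has a uniform direction. Its squared length has law $\chi^2_j$ in the real experiment and $\chi^2_{j+1}$ in the simulation, where $j=N-1-\dim E\ge98k$.

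With $\psi$ the digamma function, the symmetrized Kullback–Leibler divergence between these two laws is
$$\tfrac12\big(\psi(\tfrac{j+1}2)-\psi(\tfrac j2)\big)\le\tfrac12\big(\psi(\tfrac j2+1)-\psi(\tfrac j2)\big)=\tfrac1j .$$
By the chain rule, the divergence between the two transcripts is at most $1/98$. By Pinsker's inequality, their total variation distance is at most $1/14$.

In the simulation, the answer for $x$ has norm $\|G'x\|_2$. This is at least $|x_1|$ times the distance from the first column of $G'$ to the span of the others. That distance is the absolute value of a standard Gaussian, so it is below $1/10$ with probability at most $0.08$. The real success probability is therefore at most $0.08+1/14<0.16$. ∎

*Proof of Theorem 4.1.* Consider the game with payoff
$$\langle y,Gx\rangle-\frac{x_1}{10\sqrt N},$$
where $x$ and $y$ range over the unit $\ell_1$ balls of $\mathbb R^N$ and $\mathbb R^{N-1}$. This is a matrix game whose actions are the signed coordinate vectors. Each player has at most $2N\le600T$ actions, and duplicating actions gives any larger size. A gradient evaluation is simulated by one product with $G$ and one with $G^\top$.

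The worst-case loss of the first player is $F(x)=\|Gx\|_\infty-x_1/(10\sqrt N)$. Consider three events.

1. **The output satisfies $F(x)\ge0$.** If $F(x)<0$, then $\|Gx\|_2\le\sqrt N\|Gx\|_\infty<x_1/10$. By Lemma E.1, this event fails with probability at most $0.16$.

2. **The value of the game is at most $-1/(100N^{3/2})$.** The kernel of $G$ is spanned by a uniformly random unit vector $\nu$. The density of $\nu_1$ is at most $\sqrt{N/(2\pi)}$, so $|\nu_1|\ge1/(10\sqrt N)$ except with probability $0.08$. In that case one of the vectors $\pm\nu/\|\nu\|_1$ has first coordinate at least $1/(10N)$, which gives the claimed value.

3. **All payoffs have absolute value at most $4\sqrt{\log N}$.** This holds if $\max_{i,j}|G_{ij}|\le3\sqrt{\log N}$, which fails with probability at most $2N^{-5/2}<0.01$.

All three events hold with probability at least $3/4$, and then the gap of the output is at least $1/(100N^{3/2})$. By averaging, some fixed $G$ satisfying the third event yields this gap with probability at least $3/4$ over the randomness of the algorithm. Dividing the payoffs by $4\sqrt{\log N}$ throughout and using $N\le300T$ proves the theorem. ∎
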